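\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{a4wide}

\allowdisplaybreaks[4]

\numberwithin{equation}{section} \theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\y{\mathbf y}
\def\one{\mathbf 1}
\def\Tr{\operatorname{Tr}}
\def\diag{\operatorname{diag}}
\def\sgn{\operatorname{sgn}}

\begin{document}

\title{On extreme eigenvalues of sample correlation matrices from heavy-tailed large fold tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sample correlation matrix of $m\sim cn^k$ independent $k$-fold tensor products of $n$-dimensional vectors, as $n,k\to\infty$. The entries of these vectors are i.i.d., symmetric and almost surely nonzero, and their tail is asymptotic to a power of arbitrary index. The Mar\v{c}enko-Pastur law always holds. We show that the largest eigenvalue cannot converge to the edge of this law unless $k$ reaches an explicit threshold, and that this lower bound on $k$ is sharp, including the constant. For Cauchy entries and $c<1$, the threshold is $(e/\pi)\,n\log(1/c)$. If the variance is finite, or if $k$ is at least a power of $n$, we also determine both extreme eigenvalues to first order, including in the critical windows.
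\end{abstract}

\section{Introduction}\label{sec-intro}

Let $\y=(\xi_1,\ldots,\xi_n)\in\bC^n$ have i.i.d.\ entries whose law does not depend on $n$. From independent copies $\y_\alpha^{(l)}$ of $\y$, with $1\le\alpha\le m$ and $1\le l\le k$, we form
\[
 Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)},\qquad
 x_\alpha=\frac{Y_\alpha}{\|Y_\alpha\|},\qquad Y=(x_1,\ldots,x_m).
\]
The \emph{sample correlation matrix} of these tensors is the $n^k\times n^k$ matrix
\begin{align}\label{eq-M}
 M_{n,k,m}=YY^*=\sum_{\alpha=1}^m\frac{Y_\alpha Y_\alpha^*}{\|Y_\alpha\|^2}.
\end{align}
Its empirical spectral distribution (ESD) is denoted by $F^{M_{n,k,m}}$. We write $\lambda_{\max}$ for its largest eigenvalue and $\lambda_{\min}$ for its $\min(m,n^k)$-th largest eigenvalue. The parameters $k$ and $m$ depend on $n$ in such a way that
\begin{align}\label{eq-ratio}
 k\to\infty\qquad\text{and}\qquad \frac{m}{n^k}\to c\in(0,\infty)\qquad\text{as }n\to\infty.
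\end{align}
The Mar\v{c}enko-Pastur law $F_c$ has density $\sqrt{4c-(\lambda-1-c)^2}/(2\pi\lambda)$ between the edges $(1\pm\sqrt c)^2$, and an atom of mass $(1-c)_+$ at zero.

Yuan \cite{Yuan2026} proved that $F^{M_{n,k,m}}\to F_c$ in probability if $k=o(n)$ and $\xi_1$ is centered with moments of all orders. (That paper also allows weights in \eqref{eq-M}; we use unit weights.) Since the columns of $Y$ are unit vectors whatever the law of $\xi_1$, it is natural to try to drop the moments and to strengthen the conclusion to the absence of outliers. Our aim is to find exactly how far this can be done for symmetric laws with a power tail.

For $k=1$, the spectrum of \eqref{eq-M} was studied by Jiang \cite{Jiang2004}. Heiny and Yao \cite{HY2022} showed that the limit of the ESD is no longer $F_c$ when the tail index is below $2$. The extreme eigenvalues for $k=1$ and heavy tails were treated recently. Lin, Pan, Zhao and Zhou \cite{LPZZ2026} found a transition for the smallest eigenvalue at tail index $3$. Li, Lin, Liu, Xie and Zhao \cite{LLLXZ2026} found a staircase of limits for the largest one, caused by \emph{collisions}, in which several samples have a large entry at the same coordinate. These two papers are the closest to ours, and the collision mechanism should be credited to them.

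For tensors without self-normalization, the ESD and its moments were studied in \cite{Lytova2018} for $k=o(n)$, in \cite{CYY2022} for $k=O(n)$, and in \cite{Yuan2024} for unrestricted $k$ when $|\xi_1|=1$. In that model the largest eigenvalue can diverge when $k/n\to\infty$ \cite{Yuan2026b}. Ambainis, Harrow and Hastings \cite{AHH2012} introduced \eqref{eq-M} as a quantum version of throwing balls into bins. They proved that $\lambda_{\max}\to(1+\sqrt c)^2$ for Gaussian entries and fixed $k$. We know of no earlier result on the extreme eigenvalues of \eqref{eq-M} with heavy tails and $k\ge2$.

We assume throughout that, for some constants $a,A>0$,
\begin{align}\label{eq-tail}
 \xi_1\overset{d}{=}-\xi_1,\qquad \bP(\xi_1=0)=0,\qquad
 \bP\left(|\xi_1|^2>x\right)\sim Ax^{-a}\quad(x\to\infty).
\end{align}
Thus the tail index of $\xi_1$ is $2a$. With $m_2=\bE|\xi_1|^2$, set
\[
 \gamma_n=\begin{cases}
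 1/\Gamma(1-a),&a<1,\\
 1/\log n,&a=1,\\
 A\,\Gamma(1+a)\,m_2^{-a}\,n^{1-a},&a>1,
 \end{cases}
 \qquad\quad
 T_r=\frac{ak}{e}\left(\gamma_n\,n^{1/r}\right)^{-1/a}\quad(r\ge1).
\]
The number $e^{-T_r}$ will be the best correlation that can be found among $r$ samples with equal pairwise correlations. Define
\[
 \rho_n^+=\max_{1\le r\le n}\left(1+(r-1)e^{-T_r}\right),\qquad
 \rho_n^-=1-e^{-T_2},\qquad
 \psi(\rho)=\rho+\frac{c\rho}{\rho-1}.
\]
Here $\psi$ is the usual outlier map for an additive spike over $F_c$; see \cite{BGN2011}. It is increasing on $(-\infty,1-\sqrt c]$ and on $[1+\sqrt c,\infty)$, and $\psi(1\pm\sqrt c)=(1\pm\sqrt c)^2$. We write $\vee$ and $\wedge$ for maximum and minimum. Our main result reads as follows.

\begin{theorem}\label{Thm}
Assume \eqref{eq-ratio} and \eqref{eq-tail}. The following limits hold in probability.
\begin{enumerate}[(i)]
\item $F^{M_{n,k,m}}\to F_c$.
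\item Suppose that $a>1$, or that $k\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then
\[
 \lambda_{\max}-\psi\left(\rho_n^+\vee(1+\sqrt c)\right)\to0,\qquad
 \lambda_{\min}-\psi\left(\rho_n^-\wedge(1-\sqrt c)\right)\to0.
\]
\item Suppose that $a\le1$ and $\log k/\log n\to0$. Then $\lambda_{\max}\to\infty$. If moreover $c\le1$, then $\lambda_{\min}\to0$.
\end{enumerate}
\end{theorem}

To interpret part (ii), let $k=n^{\theta+o(1)}$ and put
\begin{align}\label{eq-kappa}
 \kappa=a\theta+(a-1)_+,\qquad\text{so that}\qquad T_r^a=n^{\kappa-1/r+o(1)}.
\end{align}
If $1/(r+1)<\kappa<1/r$, then $\rho_n^+\to r$. For a fixed law of $\xi_1$, the limit of $\lambda_{\max}$ therefore descends a staircase as $\theta$ increases. Adding tensor factors removes outliers, even when the entries have no mean. The passage from $r$ to $r-1$ takes place when $k$ has order $(\gamma_nn^{1/r})^{1/a}$. In this window the limit is deterministic and depends continuously on $\lim T_r$, since $\rho_n^+=\max\{r-1,1+(r-1)e^{-T_r}\}+o(1)$.

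The last step of the staircase gives the announced lower bound on $k$. Let $r_c$ be the least integer larger than $1+\sqrt c$, and let
\[
 k_n^*=\frac ea\left(\gamma_n\,n^{1/r_c}\right)^{1/a}\log\frac{r_c-1}{\sqrt c}.
\]

\begin{corollary}\label{Coro}
Assume \eqref{eq-ratio} and \eqref{eq-tail}. Then $\lambda_{\max}\to(1+\sqrt c)^2$ in probability if and only if
\[
 \liminf_{n\to\infty}k/k_n^*\ge1.
\]
If $c<1$, the same condition is necessary and sufficient for $\lambda_{\min}\to(1-\sqrt c)^2$ in probability.
\end{corollary}

For example, take Cauchy entries and $c<1$. Then $T_2=\pi k/(2en)$ and $k_n^*=(e/\pi)\,n\log(1/c)$. In the whole regime $k\to\infty$, $k=o(n)$ of \cite{Yuan2026}, the ESD converges to $F_c$, but $\lambda_{\max}\ge2+2c-o(1)$ and $\lambda_{\min}\to0$ in probability. We do not determine the rate of divergence in part (iii) of the theorem, or the limit of $\lambda_{\min}$ there when $c>1$.

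There are two main difficulties. First, a collision must now occur in almost all of the $k$ factors at once, with precision of order $1/k$ in each. To obtain the constant in $T_r$, we need its probability in one factor up to a factor $1+o(1)$. Second, we must exclude every other source of outliers, although the columns have strongly dependent entries. We do this by adding the samples one at a time and following a resolvent martingale. This argument builds on the barrier method of \cite{BSS2012}, used for covariance matrices in \cite{SV2013,CT2018}, and on the idea of following a resolvent along characteristics, as in \cite{vSW2019}.

Section \ref{sec-preliminary} collects the auxiliary inequalities. Section \ref{sec-proofs} contains the proofs of Theorem \ref{Thm} and Corollary \ref{Coro}.

\section{Preliminaries}\label{sec-preliminary}

We write $N=n^k$, $L=\log N$, $M=M_{n,k,m}$ and $\langle v,w\rangle=v^*w$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Estimates involving $n$ are meant for all large $n$, and $C$ denotes a constant that may change from line to line.

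The Stieltjes transform of $F_c$ (see \cite{BS2010}) satisfies
\begin{align}\label{eq-stieltjes}
 \int\frac{dF_c(\lambda)}{\psi(\rho)-\lambda}=\frac1\rho
 \qquad\text{if }\rho>1+\sqrt c\ \text{ or }\ 0<\rho<1-\sqrt c .
\end{align}
For $z>0$, the number $\int(\lambda+z)^{-1}dF_c(\lambda)$ is the unique root $s\ge0$ of $1-zs=cs/(1+s)$. We also use Hoeffding's inequality for independent uniform signs $\epsilon_i$ and complex coefficients $w_i$:
\begin{align}\label{eq-hoeffding}
 \bP\Big(\Big|\sum_i\epsilon_iw_i\Big|\ge t\Big)\le4\exp\Big(-\frac{t^2}{4\sum_i|w_i|^2}\Big).
\end{align}

The first lemma is a standard consequence of Lieb's concavity theorem.

\begin{lemma}\label{Lem-Lieb}
Let $S$ be a fixed Hermitian matrix and $W$ a random Hermitian matrix with $\|W\|\le1$. Then $\bE\Tr e^{S+W}\le\Tr\exp(S+\bE W+\bE W^2)$.
\end{lemma}

\begin{proof}
By \cite[Corollary 3.3]{Tropp2012}, $\bE\Tr e^{S+W}\le\Tr\exp(S+\log\bE e^W)$. Now use $\log\bE e^W\le\bE e^W-I\le\bE W+\bE W^2$ and the monotonicity of $\Tr\exp$.
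\end{proof}

The second is a truncated form of Freedman's inequality.

\begin{lemma}\label{Lem-mart}
Let $\zeta_1,\ldots,\zeta_m$ be adapted complex random variables, and let $\bE_{s-1}$ denote expectation given the past of $\zeta_s$. Suppose that $\sum_s\bE_{s-1}|\zeta_s|^2\le\delta^2$ almost surely. For $y>0$, with probability at least $1-4e^{-y}$,
\[
 \max_t\Big|\sum_{s\le t}\left(\zeta_s\one_{|\zeta_s|\le\delta}-\bE_{s-1}\zeta_s\right)\Big|\le(4y+2)\delta.
\]
\end{lemma}

\begin{proof}
Put $\tilde\zeta_s=\zeta_s\one_{|\zeta_s|\le\delta}$. Then $\sum_s\bE_{s-1}|\zeta_s-\tilde\zeta_s|\le\delta$. Let $d_s$ be plus or minus the real or imaginary part of $(\tilde\zeta_s-\bE_{s-1}\tilde\zeta_s)/(2\delta)$. We have $|d_s|\le1$ and $\sum_s\bE_{s-1}d_s^2\le1/4$, and $\exp\sum_{s\le t}(d_s-\bE_{s-1}d_s^2)$ is a supermartingale. Hence $\max_t\sum_{s\le t}d_s\le y+1/4$ with probability at least $1-e^{-y}$. Combine the four choices of $d_s$.
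\end{proof}

Next we recall the well-known tensorization of moment bounds.

\begin{lemma}\label{Lem-tensor}
For $p\ge2$ and a random vector $u$, let $K_p(u)=\sup_{\|v\|=1}\bE|\langle u,v\rangle|^p$. If $u$ and $u'$ are independent, then $K_p(u\otimes u')\le K_p(u)K_p(u')$.
\end{lemma}

\begin{proof}
Write a unit vector as $v=\sum_ie_i\otimes v_i$. Integrating over $u$ gives $\bE|\langle u\otimes u',v\rangle|^p\le K_p(u)\,\bE(\sum_i|\langle u',v_i\rangle|^2)^{p/2}$. By the triangle inequality in $L^{p/2}(\bP)$, the last expectation is at most $K_p(u')$.
\end{proof}

The last lemma solves the optimization problem behind the formula for $\rho_n^+$. Matrices describing collisions also occur in \cite{LLLXZ2026}. The constraint on the product comes from the limit $k\to\infty$.

\begin{lemma}\label{Lem-opt}
Let $j\ge2$, $T>0$, and let $t_1,\ldots,t_j\ge0$ satisfy $\prod_\alpha t_\alpha\ge T^j$. Let $V$ be the $j\times j$ matrix with unit diagonal and off-diagonal entries $e^{-(t_\alpha+t_\beta)/2}$. Then
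\[
 \|V\|\le\max\left\{j-1,\ 1+(j-1)e^{-T}\right\}.
\]
\end{lemma}

\begin{proof}
For $j=2$, use $(t_1+t_2)/2\ge T$. Let $j\ge3$ and suppose that $\rho=\|V\|>j-1$. The matrix $V$ is a rank-one perturbation of $\diag(1-e^{-t_\alpha})$, and its eigenvalue equation is
\[
 \sum_{\alpha=1}^jw(t_\alpha)=1,\qquad w(t)=\frac1{1+(\rho-1)e^t}.
\]
Note that $w'=-w(1-w)$ and $w\le w(0)=1/\rho<1/2$ on $[0,\infty)$. For this fixed $\rho$, the set of nonnegative solutions is compact, since $w(t_\alpha)\ge1-(j-1)/\rho>0$. Let $(s_\alpha)$ be a solution with the largest product. All $s_\alpha$ are positive, so by Lagrange's condition $\phi=tw(1-w)$ takes a common value $\lambda$ at $s_1,\ldots,s_j$.

Since $w(1-w)$ is decreasing, $1/\rho-w(s_\beta)=\int_0^{s_\beta}w(1-w)\,dt\ge\lambda$. Thus, for every $\alpha$,
\[
 w(s_\alpha)\ge1-(j-1)(1/\rho-\lambda)>2\lambda=2\phi(s_\alpha)\ge s_\alpha w(s_\alpha),
\]
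and so $s_\alpha<1$. On $[0,1]$ we have $\phi'=w(1-w)(1-t(1-2w))>0$. Hence all $s_\alpha$ equal one number $s\ge T$, and $w(s)=1/j$ gives $\rho=1+(j-1)e^{-s}$.
\end{proof}

\section{Proofs}\label{sec-proofs}

We first treat the bulk and construct the outliers (Proposition \ref{Prop-lower}). We then bound all clusters of correlated samples (Proposition \ref{Prop-cluster}) and show that these clusters control the extreme eigenvalues (Proposition \ref{Prop-edge}).

Let $u=\y/\|\y\|$ and $u_\alpha^{(l)}=\y_\alpha^{(l)}/\|\y_\alpha^{(l)}\|$, so that $x_\alpha=u_\alpha^{(1)}\otimes\cdots\otimes u_\alpha^{(k)}$. The law of $u$ is invariant under permutations and sign changes of the coordinates. In particular, $\bE x_1x_1^*=I/N$. Put
\[
 \Psi_n(q)=n\,\bE|u_1|^{2q},\qquad \omega=\sup_{\|v\|=1}\bE|\langle x_1,v\rangle|^4.
\]
The constant $\gamma_n$ enters through the following estimate.

\begin{lemma}\label{Lem-Psi}
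If $q=q(n)\to\infty$ and $q\le n^C$, then $\Psi_n(q)\sim\gamma_nq^{-a}$.
\end{lemma}

\begin{proof}
Let $S=\sum_{i\ge2}|\xi_i|^2$, and let $U>0$ be an independent variable with $\bP(U>t)=(1+t)^{-q}$. Then
\[
 \bE|u_1|^{2q}=\bP\left(|\xi_1|^2>S/U\right),\qquad
 \bE U^a=\frac{\Gamma(1+a)\Gamma(q-a)}{\Gamma(q)}\sim\Gamma(1+a)q^{-a}.
\]
The event $S<\sqrt n$ has exponentially small probability, and $\bE[U^a;U>1]\le\bE U^{a+1}=O(q^{-a-1})$. We use \eqref{eq-tail} on $\{S\ge\sqrt n,\,U\le1\}$, and the bound $\bP(|\xi_1|^2>x)\le Cx^{-a}$ on $\{S\ge\sqrt n,\,U>1\}$. Up to an exponentially small error, this gives
\begin{align}\label{eq-Psi}
 \Psi_n(q)=(1+o(1))\,nA\,\Gamma(1+a)\,q^{-a}\,\bE(1+S)^{-a}.
\end{align}
With $\varphi(t)=\bE e^{-t|\xi_1|^2}$, we have
\[
 \bE(1+S)^{-a}=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-t}\varphi(t)^{n-1}\,dt .
\]
In the three cases $a<1$, $a=1$, $a>1$, the function $1-\varphi(t)$ is asymptotic as $t\downarrow0$ to $A\Gamma(1-a)t^a$, $At\log(1/t)$, $m_2t$, respectively. Accordingly, let $b_n$ be $(nA\Gamma(1-a))^{1/a}$, $An\log n$, $m_2n$. The range $t>b_n^{-1/2}$ contributes at most $\exp(-n^{1/3})$. On the remaining range substitute $t=s/b_n$. There $\varphi(t)^{n-1}$ tends to $\exp(-s^{a\wedge1})$ and is at most $\exp(-s^{a\wedge1}/3)$. So $b_n^a\,\bE(1+S)^{-a}$ tends to $1/\Gamma(1+a)$ if $a<1$, and to $1$ otherwise. Insert this in \eqref{eq-Psi}.
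\end{proof}

For a unit vector $v$, let $\sigma_v$ be the spectral measure of $M$ at $v$, defined by $\int f\,d\sigma_v=v^*f(M)v$.

\begin{lemma}\label{Lem-bulk}
Assume \eqref{eq-ratio} and \eqref{eq-tail}. Then $\sigma_v\to F_c$ weakly in probability, uniformly over deterministic unit vectors $v$, and $F^M\to F_c$ in probability.
\end{lemma}

\begin{proof}
Averaging over signs and using $\bE|u_1u_2|^2\le1/(n(n-1))$, we get for a unit vector $v\in\bC^n$
\[
 n\,\bE|\langle u,v\rangle|^4\le\Psi_n(2)\sum_i|v_i|^4+\frac3{n-1}\sum_{i\ne i'}|v_i|^2|v_{i'}|^2\le\Psi_n(2)\vee\frac3{n-1}.
\]
Jensen's inequality for the weights $|u_i|^2$ gives $\Psi_n(2)^{q-1}\le\Psi_n(q)$ for $q\ge2$. Taking $q=1+(k\wedge n)$ in Lemma \ref{Lem-Psi}, we find $\Psi_n(2)^k\to0$. Hence $N\omega\to0$ by Lemma \ref{Lem-tensor}.

Fix $z>0$. Let $R=(M+z)^{-1}$, and let $R^{(\alpha)}$ be the same resolvent without $x_\alpha$. Invariance under signed permutations in each factor shows that $\bE R=sI$ and $\bE R^{(1)}=s'I$, where $|s-s'|\le1/(Nz)$. We have $|v^*(R-R^{(\alpha)})v|\le|v^*R^{(\alpha)}x_\alpha|^2$, so the Efron-Stein inequality gives $\operatorname{Var}(v^*Rv)\le m\omega z^{-4}\to0$. The same bound holds for $R^{(1)}$, which is independent of $x_1$. Thus $x_1^*R^{(1)}x_1-s\to0$ in mean square, and
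\[
 1-zs=\frac1N\,\bE\Tr(MR)=\frac mN\,\bE\,\frac{x_1^*R^{(1)}x_1}{1+x_1^*R^{(1)}x_1}=\frac{cs}{1+s}+o(1).
\]
Therefore $v^*Rv\to\int(\lambda+z)^{-1}dF_c(\lambda)$ in mean square, uniformly in $v$. Averaging over a basis gives the same limit for $\Tr R/N$. As $z>0$ is arbitrary, both claims follow.
\end{proof}

We can now construct the outliers.

\begin{proposition}\label{Prop-lower}
Assume \eqref{eq-ratio} and \eqref{eq-tail}. Let $r\ge2$ be fixed, and suppose that $T_r\to T_r^*<\infty$. For every $\varepsilon>0$, w.h.p.,
\[
 \lambda_{\max}\ge\psi\left((1+(r-1)e^{-T_r^*})\vee(1+\sqrt c)\right)-\varepsilon.
\]
If $r=2$, then also $\lambda_{\min}\le\psi\left((1-e^{-T_2^*})\wedge(1-\sqrt c)\right)+\varepsilon$ w.h.p.
\end{proposition}

\begin{proof}
The hypothesis implies $k\le n^C$. Fix $T>T_r^*$, and then $\eta>0$ with $Te^{-\eta/T}>T_r^*$.

\medskip\noindent{\bf Step 1.} We find $r$ samples with a common large coordinate. Say that $x_\alpha$ falls in the bin $\mathbf i=(i_1,\ldots,i_k)$ if
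\[
 \big|\log|(x_\alpha)_{\mathbf i}|^2+T\big|\le\eta\qquad\text{and}\qquad|(u_\alpha^{(l)})_{i_l}|^2>1/2\quad\text{for all }l.
\]
A sample falls in at most one bin, and each bin has the same probability $p\le1/N$.

To bound $p$ from below, tilt the law of $d=-\log|u_1|^2$ by the weight $e^{-qd}$, with $q=ak/T$. By Lemma \ref{Lem-Psi}, the tilted Laplace transform of $kd$ satisfies
\[
 \Psi_n(q+sk)/\Psi_n(q)\to(1+sT/a)^{-a},\qquad s>-a/T.
\]
So the tilted mean of $kd$ tends to $T$, and its second moment stays bounded. By Chebyshev's inequality, w.h.p.\ $k$ independent tilted copies of $d$ are all below $\log2$ and have sum within $\eta$ of $T$. Undoing the tilt gives $p\ge\frac12e^{q(T-\eta)}(\Psi_n(q)/n)^k$. By the definition of $T_r$,
\begin{align}\label{eq-many}
 N(Np)^r\ge e^{-o(k)}\left(Te^{-\eta/T}/T_r\right)^{ark},
\end{align}
which grows exponentially in $k$.

We use only the first $m_0=\lfloor m/k\rfloor$ samples. A given bin receives at least $r$ of them with probability at least $\binom{m_0}rp^r(1-p)^{m_0}\ge(Np/k)^r/C$. Bin loads are negatively associated \cite{DR1998}, so the probability that all loads are below $r$ is at most the product of the individual probabilities. By \eqref{eq-many}, w.h.p.\ some bin $\mathbf i$ receives $r$ samples. Let $\mathcal C$ index the first $r$ samples in the first such bin.

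\medskip\noindent{\bf Step 2.} We compute the Gram matrix of these samples. Given the assignment to bins, they are independent. Their laws are invariant under sign changes, and under permutations fixing $i_l$ in the $l$-th factor. Their second moment matrices are therefore diagonal, and each diagonal entry other than the one at $\mathbf i$ is at most $1/(n-1)$. For distinct $\alpha,\beta\in\mathcal C$, the conditional second moment of
\[
 \langle x_\alpha,x_\beta\rangle-\overline{(x_\alpha)_{\mathbf i}}\,(x_\beta)_{\mathbf i}
\]
is thus at most $1/(n-1)$. So w.h.p.\ the Gram matrix has an eigenvalue at least $1+(r-1)e^{-T-2\eta}$. If $r=2$, its other eigenvalue is at most $1-e^{-T-2\eta}$. Note that $T+2\eta$ can be taken arbitrarily close to $T_r^*$.

\medskip\noindent{\bf Step 3.} We add the other samples. By Lemma \ref{Lem-bulk}, w.h.p.
\begin{align}\label{eq-trivial}
 \lambda_{\max}\ge(1+\sqrt c)^2-\varepsilon,\qquad\lambda_{\min}\le(1-\sqrt c)^2+\varepsilon.
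\end{align}
It remains to treat the cases in which the proposition claims more. Let $Y'=(x_\alpha)_{\alpha>m_0}$ and $M'=Y'Y'^*$, with spectral measures $\sigma'_v$. Lemma \ref{Lem-bulk} applies to $M'$, and to any $v$ determined by the first $m_0$ samples.

Let $1+\sqrt c<\rho'<\rho<1+(r-1)e^{-T_r^*}$ and $z=\psi(\rho')$. By Step 2, w.h.p.\ $M\ge M'+\rho vv^*$ for such a unit vector $v$. If $\lambda_{\max}<z$, then $M'<z$ and
\[
 \rho\int_{[0,z)}\frac{d\sigma'_v(\lambda)}{z-\lambda}<1.
\]
By lower semicontinuity and \eqref{eq-stieltjes}, the left side is at least $\rho/\rho'-o(1)$ in probability. Hence $\lambda_{\max}\ge z$ w.h.p.

Next let $r=2$, $1-e^{-T_2^*}<\rho<\rho'<1-\sqrt c$ and $z=\psi(\rho')$. Here $c<1$, so $\lambda_{\min}$ is the least eigenvalue of $Y^*Y$. W.h.p.\ some combination $w$ of the two samples in $\mathcal C$, with a unit coefficient vector, has $\|w\|^2\le\rho$. The Gram matrix of $(Y',w)$ is a compression of $Y^*Y$. If $\lambda_{\min}>z$, then $w\ne0$, and positivity of the Schur complement gives
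\[
 z<\|w\|^2\Big(1-\int_{(z,\infty)}\frac{\lambda}{\lambda-z}\,d\sigma'_v(\lambda)\Big),\qquad v=w/\|w\|.
\]
By \eqref{eq-stieltjes}, the same integral against $F_c$ equals $1-z/\rho'$. So the right side is at most $z\rho/\rho'+o(1)$ in probability, and $\lambda_{\min}\le z$ w.h.p. The continuity of $\psi$ completes the proof.
\end{proof}

For the converse, we show that two factors can be strongly correlated only through a common large entry. Fix $\theta\in[0,\infty)$ such that $k\ge n^{\theta-o(1)}$ and $\kappa=a\theta+(a-1)_+>0$. Let $\delta\in(0,1/16)$ be small in terms of $a$ and $\theta$, and put
\[
 s_n=n^{((a\vee1)-3\delta)/a},\qquad h_n=n^{\theta-4\delta}s_n,\qquad
 p_n=\bP\left(|\xi_1|^2\ge h_n\right)\sim An^{-1-\kappa+(4a+3)\delta}.
\]
We call $i$ a \emph{peak} of $\y$ if $|\xi_i|^2\ge h_n$ and $|u_i|^2\ge n^{-2\delta}$. Let $\y'$ be an independent copy of $\y$, and let $u'=\y'/\|\y'\|$.

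\begin{lemma}\label{Lem-peak}
For every $D>0$ there is $q=q(n)\ge1$, with $q=o(k)$ and $q\log L=o(L)$, such that
\begin{align}
 \sup_{\|v\|=1}\bE|\langle u,v\rangle|^{2q}&\le n^\delta p_n+n^{-D},\label{eq-peak1}\\
 \bE\left[|\langle u,u'\rangle|^{2q};\ \y\text{ and }\y'\text{ have no common peak}\right]&\le n^{-D}.\label{eq-peak2}
\end{align}
\end{lemma}

\begin{proof}
Call a quantity negligible if it decays faster than every power of $n$. Let $\mathcal E$ be the event that $\sum_{i\notin I}|\xi_i|^2\ge s_n$ for every set $I$ with $|I|\le n^\delta$. Its complement has negligible probability. Indeed, for $a<1$ the number of $i$ with $|\xi_i|^2\ge s_n$ is binomial with mean of order $n^{3\delta}$. For $a\ge1$ we have $s_n=o(n)$, and apart from a negligible event at least $n/4$ of the $|\xi_i|^2$ reach their median, which is positive. We may therefore work on $\mathcal E$ and on its analogue for $\y'$.

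\medskip\noindent{\bf Case 1: $\theta=0$.} Let $I(v)=\{i:|v_i|^2\ge n^{-\delta}\}$, a set of size at most $n^\delta$. Every element of $I(u)$ is a peak of $\y$, and likewise for $\y'$. If $I(u)\cap I(v)=\emptyset$, then $\sum_i|u_iv_i|^2\le2n^{-\delta}$. Applying \eqref{eq-hoeffding} to the signs of $u$, we then have $|\langle u,v\rangle|\le n^{-\delta/4}$ apart from a negligible event. Both claims follow with a large constant $q$.

\medskip\noindent{\bf Case 2: $\theta>0$.} Let $\delta<\theta/4$, $q=n^{\theta-\delta}$ and $\epsilon=n^{-\theta+2\delta}$. The growth conditions on $q$ hold because $L\ge k\ge n^{\theta-\delta/2}$. Since $(1-\epsilon)^q$ is negligible, we need only consider the event
\begin{align}\label{eq-near}
 u=\lambda v+e\quad\text{for some }\lambda,e\text{ with}\quad1/2\le|\lambda|^2\le1,\quad\|e\|^2\le\epsilon.
\end{align}
Call $v$ \emph{sparse} if $\sum_{i\notin I}|v_i|^2\le18\epsilon$ for some $I$ with $|I|\le n^\delta$.

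Suppose that $v$ is not sparse. Delete its coordinates one by one in decreasing order of modulus. Since $(1-n^{-\delta/2})^{\lfloor n^\delta\rfloor}<\epsilon$, within $n^\delta$ deletions we reach a restriction $\hat v$ with
\[
 \|\hat v\|^2>18\epsilon,\qquad\max_i|\hat v_i|^2\le n^{-\delta/2}\|\hat v\|^2.
\]
Let $\hat u$ be the restriction of $u$ to the same coordinates. Under \eqref{eq-near} we have $\|\hat u-\lambda\hat v\|\le\|\lambda\hat v\|/3$, and so $|\langle\hat u,\hat v\rangle|\ge\|\hat u\|\|\hat v\|/2$. By \eqref{eq-hoeffding}, this has probability at most $4\exp(-n^{\delta/2}/16)$.

Suppose that $v$ is sparse, with set $I$, and let $v_i$ be a coordinate of largest modulus. Then $|v_i|^2\ge n^{-\delta}/2$. Under \eqref{eq-near} we have $|u_i|^2\ge n^{-\delta}/8$ and $\sum_{i'\notin I}|u_{i'}|^2\le28\epsilon$. On $\mathcal E$ the latter bound forces $\|\y\|^2\ge s_n/(28\epsilon)$. Hence $|\xi_i|^2\ge n^{\theta-3\delta}s_n/224\ge h_n$, and $i$ is a peak of $\y$. This proves \eqref{eq-peak1}. If $v=u'$, the same reasoning shows that $i$ is a peak of $\y'$ too, which proves \eqref{eq-peak2}.
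\end{proof}

Let $G=Y^*Y$. For $\eta\in(0,1)$, let $G^{[\eta]}$ be obtained from $G$ by setting the entries of modulus at most $\eta$ to zero. The connected components of the graph of its nonzero entries are called \emph{$\eta$-clusters}. For $\eta=L^{-3}$ we write $G^0$ and simply speak of \emph{clusters}.

\begin{proposition}\label{Prop-cluster}
Assume \eqref{eq-ratio} and \eqref{eq-tail}. Suppose that $\log k/\log n\to\theta\in[0,\infty]$, that $a\theta+(a-1)_+>0$, and that $T_j\to T_j^*\in[0,\infty]$ for every $j$. Put
\[
 \rho^+=\max_{j\ge1}\left(1+(j-1)e^{-T_j^*}\right),\qquad\rho^-=1-e^{-T_2^*}.
\]
Then the following hold.
\begin{enumerate}[(a)]
\item $N\omega\le L^{-40}$.
\item There is a constant $r$ such that w.h.p.\ every cluster has at most $r$ elements.
\item For every $\varepsilon>0$, w.h.p.\ the spectrum of $G^0$ lies in $[\rho^--\varepsilon,\rho^++\varepsilon]$.
\end{enumerate}
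\end{proposition}

\begin{proof}
By \eqref{eq-kappa}, $T_j^*=\infty$ for large $j$, so $\rho^+$ is finite.

\medskip\noindent{\bf Step 1.} We prove (a) and (b). Suppose first that $\theta<\infty$. Take $\delta$ small and $D$ large. Markov's inequality, Lemma \ref{Lem-tensor} and \eqref{eq-peak1} give
\begin{align}\label{eq-small}
 \sup_{\|v\|=1}\bP\left(|\langle x_1,v\rangle|>L^{-21}\right)\le L^{42q}\left(n^\delta p_n+n^{-D}\right)^k\le N^{-1-\kappa/2}.
\end{align}
Since $\bE|\langle x_1,v\rangle|^2=1/N$, it follows that $N\omega\le L^{-42}+N^{-\kappa/2}$, which gives (a). A cluster with more than $r$ elements contains a tree with $r$ edges. We apply \eqref{eq-small} to one leaf at a time. The expected number of such trees is at most $Cm^{r+1}N^{-r(1+\kappa/2)}$, which tends to zero if $r>2/\kappa$. This gives (b).

If $\theta=\infty$, we run the same argument with a finite value of $\theta$ for which $\kappa>2$. Then $G^0=I$ w.h.p., and (c) holds too. From now on $\theta<\infty$.

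\medskip\noindent{\bf Step 2.} We describe one factor of a connected set of samples. Fix $2\le j\le r$ and a tree $\mathcal T$ on $\{1,\ldots,j\}$. Call the factor $l$ \emph{regular} if there is a coordinate $i$ with the following two properties. It is a peak of each of $\y_1^{(l)},\ldots,\y_j^{(l)}$. After it is deleted and these vectors are normalized, their pairwise inner products have modulus at most $n^{-1/4}$.

For a regular factor, take the least such $i$ and put $d_\alpha=d_\alpha^{(l)}=-\log|(u_\alpha^{(l)})_i|^2$. Since $e^{d_\alpha}-1\le d_\alpha e^{d_\alpha}\le n^{1/8}d_\alpha$, we have for $\alpha\ne\beta$
\[
 |\langle u_\alpha^{(l)},u_\beta^{(l)}\rangle|
 \le e^{-(d_\alpha+d_\beta)/2}\Big(1+n^{-1/4}\sqrt{(e^{d_\alpha}-1)(e^{d_\beta}-1)}\Big)
 \le e^{-(1-n^{-1/8})(d_\alpha+d_\beta)/2}.
\]
Consequently,
\begin{align}\label{eq-dominate}
 |G_{\alpha\beta}|\le e^{-(t_\alpha+t_\beta)/2}\quad(\alpha\ne\beta),\qquad\text{where}\quad
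 t_\alpha=(1-n^{-1/8})\sum_{l\text{ regular}}d_\alpha^{(l)}.
\end{align}

Fix $\tau_1,\ldots,\tau_j>0$, put $q_\alpha=ak/\tau_\alpha$, and take $q$ from Lemma \ref{Lem-peak}. Define the i.i.d.\ variables
\[
 W_l=\begin{cases}\exp\big(-\sum_\alpha q_\alpha d_\alpha^{(l)}\big),&l\text{ regular},\\[2pt]
 \prod_{\{\alpha,\beta\}\in\mathcal T}|\langle u_\alpha^{(l)},u_\beta^{(l)}\rangle|^{2q},&\text{otherwise}.\end{cases}
\]
Summing over $i$, we see that the regular case contributes at most $n^{1-j}\prod_\alpha\Psi_n(q_\alpha)$ to $\bE W_l$. By Lemma \ref{Lem-Psi}, this bound equals $n^{1-j(1+\kappa)+o(1)}$.

In the irregular case, the event that some edge of $\mathcal T$ has no common peak contributes at most $jn^{-D}$, by \eqref{eq-peak2}. Otherwise choose a common peak for each edge, and let $b$ be the number of distinct coordinates chosen. The incidence graph between samples and chosen coordinates is connected, so at least $j+b-1$ entries have squared modulus at least $h_n$. The choices with $b\ge2$ thus have total probability at most $C\sum_{b=2}^{j}n^bp_n^{j+b-1}\le Cn^2p_n^{j+1}$.

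If $b=1$, the second property in the definition of regularity fails at the chosen coordinate. This failure is independent of the entries at that coordinate. It has probability at most $Cn^{-1/2}$, because each of the inner products has second moment $1/(n-1)$. In total, the irregular case contributes at most
\[
 jn^{-D}+Cnp_n^j\left(np_n+n^{-1/2}\right).
\]
For small $\delta$ and large $D$, this is smaller than $n^{1-j(1+\kappa)}$ by a positive power of $n$. Therefore
\begin{align}\label{eq-EW}
 \bE W_l\le(1+o(1))\,n^{1-j}\gamma_n^j\prod_{\alpha=1}^j\Big(\frac{\tau_\alpha}{ak}\Big)^a.
\end{align}

\medskip\noindent{\bf Step 3.} We take a union bound. Fix $\eta\in(0,1)$. Suppose that $|G_{\alpha\beta}|>\eta$ on every edge of $\mathcal T$, and that $t_\alpha\le\tau_\alpha$ for all $\alpha$. Then
\[
 \prod_{l=1}^kW_l\ge\eta^{2q(j-1)}\exp\Big(-\frac{ajk}{1-n^{-1/8}}\Big)=e^{-ajk-o(k)}.
\]
By Markov's inequality and \eqref{eq-EW}, the expected number of $j$-tuples of distinct samples and trees for which this happens is at most
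\[
 Cm^je^{ajk+o(k)}(\bE W_1)^k\le e^{o(k)}\Big(T_j^{-j}\prod_\alpha\tau_\alpha\Big)^{ak}.
\]
This tends to zero if $\prod_\alpha\tau_\alpha<(T_j^*)^j$.

Let $0<T<T_j^*$. In an $\eta$-cluster of size $j$, \eqref{eq-dominate} forces $t_\alpha\le2\log(1/\eta)$ for every $\alpha$. The compact set $\{t\in[0,2\log(1/\eta)]^j:\prod_\alpha t_\alpha\le T^j\}$ is covered by finitely many sets $\{t:t_\alpha<\tau_\alpha\text{ for all }\alpha\}$ with $\prod_\alpha\tau_\alpha<(T_j^*)^j$. Hence w.h.p.\ every $\eta$-cluster of size $j$ satisfies \eqref{eq-dominate} with $\prod_\alpha t_\alpha>T^j$.

\medskip\noindent{\bf Step 4.} We prove (c). Consider the blocks of $G^{[\eta]}$ of size $j\ge2$. If $T_j^*=\infty$, the choice $T>2\log(1/\eta)$ shows that w.h.p.\ there are none. If $T_j^*=0$, their norms are at most $j\le\rho^+$. If $0<T_j^*<\infty$, then entrywise domination and Lemma \ref{Lem-opt} bound their norms w.h.p.\ by $\max\{j-1,1+(j-1)e^{-T}\}$, for any $0<T<T_j^*$. In this case $T_{j-1}^*=0$, because $T_j/T_{j-1}\to\infty$, and so $j-1\le\rho^+$. Since $\|G^0-G^{[\eta]}\|\le r\eta$ under (b), the upper bound in (c) follows.

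If $T_2^*>0$, then $T_j^*=\infty$ for $j\ge3$. So for any $0<T<T_2^*$, w.h.p.\ all blocks of $G^{[\eta]}$ have size at most two and off-diagonal entries of modulus at most $e^{-T}$. This gives the lower bound. If $T_2^*=0$, it suffices to note that each block of $G^0$ is within $rL^{-3}$ in norm of a Gram matrix.
\end{proof}

The last ingredient does not use the tensor structure. In it, $\omega$, $G^0$ and the clusters are defined as above.

\begin{proposition}\label{Prop-edge}
Let $x_1,\ldots,x_m$ be i.i.d.\ unit vectors in $\bC^N$ with $\bE x_1x_1^*=I/N$ and $m/N\to c\in(0,\infty)$. Suppose that (a), (b) and (c) of Proposition \ref{Prop-cluster} hold for some constants $0\le\rho^-\le1\le\rho^+$. Then for every $\varepsilon>0$, w.h.p.,
\[
 \lambda_{\max}\le\psi\left(\rho^+\vee(1+\sqrt c)\right)+\varepsilon,\qquad
 \lambda_{\min}\ge\psi\left(\rho^-\wedge(1-\sqrt c)\right)-\varepsilon.
\]
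\end{proposition}

\begin{proof}
Fix $\rho\ne0$ with $\rho\notin[\rho^-,\rho^+]$ and $|\rho-1|>\sqrt c$. Put $g=1/\rho$, so that
\[
 cg^2<(1-g)^2,\qquad\psi(\rho)=\rho+\frac c{1-g}.
\]
We shall construct matrices $R_t$ with $R_t^{-1}$ close to $\big(\rho+\frac t{N(1-g)}\big)I-\sum_{s\le t}x_sx_s^*$, and count their negative eigenvalues. Let $\mu$ be the law of $x_1$. A unit vector $x$ is \emph{fresh at time $t$} if $|\langle x,x_s\rangle|\le L^{-3}$ for all $s\le t$.

\medskip\noindent{\bf Step 1.} We define a model for the entries $x_\alpha^*R_tx_\beta$, and then the matrices $R_t$. Put $\Gamma_0^0=gG^0$ and, for $\alpha,\beta>t\ge1$,
\[
 \Gamma_t^0(\alpha,\beta)=\Gamma_{t-1}^0(\alpha,\beta)+\zeta_t^0,\qquad
 \zeta_t^0=\frac{\Gamma_{t-1}^0(\alpha,t)\,\Gamma_{t-1}^0(t,\beta)}{1-\Gamma_{t-1}^0(t,t)}.
\]
Thus $I-\Gamma_t^0$ is a Schur complement of $I-gG^0$. By (c), w.h.p.\ the latter is definite, with the sign of $1-g$, and its eigenvalues are bounded away from zero and infinity. Schur complements inherit these bounds. So for a constant $B\ge2$, w.h.p.\ and for all $t,\alpha,\beta$,
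\begin{align}\label{eq-B}
 |\Gamma_t^0(\alpha,\beta)|\le B/2,\qquad\sgn(1-g)\left(1-\Gamma_t^0(\alpha,\alpha)\right)\ge2/B.
\end{align}
By induction, $\Gamma_t^0(\alpha,\beta)=0$ if $\alpha$ and $\beta$ lie in different clusters. Also, if $x_\alpha$ is fresh at time $t$, then
\begin{align}\label{eq-fresh}
 \Gamma_{s-1}^0(s,\alpha)=0\quad\text{for all }s\le t,\qquad\Gamma_t^0(\alpha,\alpha)=g.
\end{align}

Choose $H_0>g^2$ and $b_*>1/|1-g|$ with $cb_*^2H_0<1$, and let $H_{t+1}=H_t+b_*^2H_t^2/N$. Since $1/H_{t+1}\ge1/H_t-b_*^2/N$, there is a constant $\bar H$ with $H_t\le\bar H$ for all $t\le m$. Set
\[
 K=1+3B^4,\qquad Q=1+4B^4\bar H/H_0,\qquad B'=Q^r\bar H.
\]

Let $R_0=gI$. Given $R_t$, we define a set $\mathcal A_t$ of \emph{accepted} unit vectors. It is empty if $\|R_t\|>L^5$. Otherwise $x\in\mathcal A_t$ means that
\[
 |1-x^*R_tx|\ge1/B,\qquad\|R_tx\|^2\le B',
\]
and, in case $x$ is fresh at time $t$, that in addition
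\[
 |x^*R_tx-g|\le1/L,\qquad\|R_tx\|^2\le H_t.
\]
Let $b_t(x)=(1-x^*R_tx)^{-1}$ on $\mathcal A_t$ and $b_t(x)=0$ elsewhere. With $\epsilon_t=L^{-3}\one_{\|R_t\|\le L^5}$, put
\begin{gather*}
 D_t=\int b_t(x)\,xx^*\,d\mu(x)+\frac{\epsilon_t}N\sgn(R_t),\qquad
 W_{t+1}=b_t(x_{t+1})\,R_tx_{t+1}x_{t+1}^*R_t,\\
 R_{t+1}=R_t+W_{t+1}-R_tD_tR_t.
\end{gather*}
All these matrices are Hermitian, and $\|D_t\|\le(B+1)/N$. The objects $R_t$, $b_t$ and $D_t$ depend only on $x_1,\ldots,x_t$. Writing $\bE_t$ for integration over $x_{t+1}$ alone, we have
\begin{align}\label{eq-flow}
 R_{t+1}-R_t=W_{t+1}-\bE_tW_{t+1}-\frac{\epsilon_t}NR_t|R_t|.
\end{align}

\medskip\noindent{\bf Step 2.} We show that w.h.p.
\begin{align}\label{eq-apriori}
 \max_{t\le m}\|R_t\|\le L^5\qquad\text{and}\qquad N\|Z\|\le2L^{-27},
\end{align}
where $Z=\sum_{s\le m}Z_s$ and $Z_s=\int xx^*\one_{|\langle x,x_s\rangle|>L^{-3}}\,d\mu(x)$.

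Let $\vartheta=L^{-3}/(B^2B')$. Then $\|\vartheta W_{t+1}\|\le1$ and $\vartheta^2\bE_tW_{t+1}^2\le\vartheta\epsilon_tR_t^2/N$. By Lemma \ref{Lem-Lieb} and \eqref{eq-flow}, with $S=\pm R_t$,
\[
 \bE_t\Tr e^{\pm\vartheta R_{t+1}}\le\Tr\exp\Big(\vartheta S+\frac{\vartheta\epsilon_t}N\left(S^2-S|S|\right)\Big)\le\Tr e^{\vartheta S}+N.
\]
The last step holds because the correction leaves the nonnegative eigenvalues of $\vartheta S$ unchanged and keeps the others negative. Hence $\bE\Tr e^{\pm\vartheta R_t}\le CN^2$. Since $\vartheta L^5$ has order $L^2$, Markov's inequality and a union bound over $t$ give the first claim.

For the second, put $p=\omega L^{12}$. Then $0\le Z_s\le pI$ and $\bE Z_s\le pI/N$. Repeated use of Lemma \ref{Lem-Lieb} gives $\bE\Tr e^{Z/p}\le Ne^{2m/N}$. So $\|Z\|\le2pL$ w.h.p., and we conclude by (a).

\medskip\noindent{\bf Step 3.} We test \eqref{eq-flow} on samples that have not yet been added. For $\alpha,\beta>t$, put $\Gamma_t(\alpha,\beta)=x_\alpha^*R_tx_\beta$. Let $s<\alpha\wedge\beta$ and write $R=R_{s-1}$. Then
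\begin{align}\label{eq-entry}
 \Gamma_s(\alpha,\beta)-\Gamma_{s-1}(\alpha,\beta)=\zeta_s-\bE_{s-1}\zeta_s-\frac{\epsilon_{s-1}}Nx_\alpha^*R|R|x_\beta,
\end{align}
where $\zeta_s=b_{s-1}(x_s)\,\Gamma_{s-1}(\alpha,s)\,\Gamma_{s-1}(s,\beta)$.

Next we expand $\|R_sx_\alpha\|^2$. In the cross term, the last summand of \eqref{eq-flow} contributes $-2\epsilon_{s-1}x_\alpha^*|R|^3x_\alpha/N\le0$. For the square term we use
\[
 \|(R_s-R)x_\alpha\|^2\le(1+1/L)\|W_sx_\alpha\|^2+(1+L)\|RD_{s-1}R\|^2.
\]
Separating fresh vectors from the others, we obtain under \eqref{eq-apriori}
\begin{align*}
 (1+1/L)\,\bE_{s-1}\|W_sx_\alpha\|^2
 &\le(1+1/L)\Big(\frac{H_{s-1}}{N(|1-g|-1/L)^2}+B^2B'\|Z\|\Big)\|Rx_\alpha\|^2\\
 &\le\frac{b_*^2H_{s-1}}N\|Rx_\alpha\|^2.
\end{align*}
Hence, with $\zeta_s'=2\operatorname{Re}(x_\alpha^*RW_sx_\alpha)+(1+1/L)\|W_sx_\alpha\|^2$,
\begin{align}\label{eq-square}
 \|R_sx_\alpha\|^2-\|Rx_\alpha\|^2\le\zeta_s'-\bE_{s-1}\zeta_s'+\frac{b_*^2H_{s-1}}N\|Rx_\alpha\|^2+\frac{CL^{21}}{N^2}.
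\end{align}

Both $\zeta_s$ and $\zeta_s'$ vanish unless $\|R\|\le L^5$. So the Cauchy-Schwarz inequality and (a) give, almost surely,
\[
 \sum_s\bE_{s-1}|\zeta_s|^2\le Cm\omega L^{20}\le CL^{-20},\qquad
 \sum_s\bE_{s-1}|\zeta_s'|^2\le Cm\omega L^{30}\le CL^{-10}.
\]
We condition on $x_\alpha,x_\beta$ and apply Lemma \ref{Lem-mart} with $y=3L$. For $\zeta_s$ we take $\delta=L^{-7/2}$, and for $\zeta_s'$ we take $\delta=L^{-3/2}$ and $\beta=\alpha$. By a union bound, the following then holds w.h.p.\ for all $\alpha,\beta>t$ and all sets $\mathcal S\subset\{1,\ldots,t\}$ with $|\mathcal S|\le2r$. If $|\zeta_s|\le L^{-7/2}$ for all $s\le t$ outside $\mathcal S$, then
\begin{align}\label{eq-mart1}
 \sum_{s\le t}(\zeta_s-\bE_{s-1}\zeta_s)=\sum_{s\in\mathcal S}\zeta_s+O(L^{-5/2}).
\end{align}
If $|\zeta_s'|\le L^{-3/2}$ for all $s\le t$ outside $\mathcal S$, then
\begin{align}\label{eq-mart2}
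 \sum_{s\le t}(\zeta_s'-\bE_{s-1}\zeta_s')=\sum_{s\in\mathcal S}\zeta_s'+O(L^{-1/2}).
\end{align}

\medskip\noindent{\bf Step 4.} We show that w.h.p.\ every sample is accepted. We work on the event where (b), \eqref{eq-B}, \eqref{eq-apriori} and the last two implications hold. The rest of this step is deterministic.

Let $J_t(\alpha,\beta)\le2r$ count the indices $s\le t$ in the union of the clusters of $\alpha$ and $\beta$. Let $j_t(\alpha)=0$ if $x_\alpha$ is fresh at time $t$, and $j_t(\alpha)=J_t(\alpha,\alpha)$ otherwise. Both counts are nondecreasing in $t$. We claim that for all $\alpha,\beta>t$,
\begin{align}\label{eq-induction}
 |\Gamma_t(\alpha,\beta)-\Gamma_t^0(\alpha,\beta)|\le K^{J_t(\alpha,\beta)}L^{-2},\qquad
 \|R_tx_\alpha\|^2\le Q^{j_t(\alpha)}H_t.
\end{align}
By \eqref{eq-B} and \eqref{eq-fresh}, these bounds at time $t$ imply that $|\Gamma_t(\alpha,\beta)|\le B$, that $x_{t+1}\in\mathcal A_t$, and that $b_t(x_{t+1})$ has the sign of $1-g$. They hold at $t=0$, where the left sides are at most $|g|L^{-3}$ and $g^2$. Assume that they hold at all times before $t$.

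For the first bound, let $\mathcal S$ be the set counted by $J_t(\alpha,\beta)$. For $s\le t$ outside $\mathcal S$ we have $\Gamma^0_{s-1}(\alpha,s)=\Gamma^0_{s-1}(s,\beta)=0$. Thus $\zeta_s^0=0$ and $\zeta_s=O(L^{-4})$, and \eqref{eq-mart1} applies. If $s$ is the $(i+1)$-th element of $\mathcal S$, the three entries of $\Gamma_{s-1}$ that define $\zeta_s$ are within $K^iL^{-2}$ of those that define $\zeta_s^0$. Hence $|\zeta_s-\zeta_s^0|\le3B^4K^iL^{-2}$. The last term of \eqref{eq-entry} has modulus at most $B'L^{-3}/N$. Summing \eqref{eq-entry} gives
\[
 |\Gamma_t(\alpha,\beta)-\Gamma_t^0(\alpha,\beta)|\le\left(K^{|\mathcal S|}-1\right)L^{-2}+O(L^{-5/2})\le K^{|\mathcal S|}L^{-2}.
\]

For the second bound, put $j=j_t(\alpha)$. Let $\mathcal S$ be empty if $x_\alpha$ is fresh at time $t$, and otherwise the set counted by $J_t(\alpha,\alpha)$. For $s\le t$ outside $\mathcal S$ we have $\Gamma_{s-1}^0(s,\alpha)=0$, and so $\Gamma_{s-1}(s,\alpha)=O(L^{-2})$. Since $|x_\alpha^*R_{s-1}^2x_s|\le\|R_{s-1}x_\alpha\|\|R_{s-1}x_s\|\le B'$, this gives $\zeta_s'=O(L^{-2})$, and \eqref{eq-mart2} applies. At the $(i+1)$-th element $s$ of $\mathcal S$, both $\|R_{s-1}x_\alpha\|^2$ and $\|R_{s-1}x_s\|^2$ are at most $Q^i\bar H$. Hence $|\zeta_s'|\le4B^4\bar HQ^i$. Summing \eqref{eq-square} and using the definitions of $Q$ and $H_t$, we get
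\begin{align*}
 \|R_tx_\alpha\|^2&\le g^2+H_0(Q^j-1)+Q^j(H_t-H_0)+O(L^{-1/2})\\
 &=Q^jH_t-(H_0-g^2)+O(L^{-1/2}).
\end{align*}
The implied constants do not depend on $t,\alpha,\beta$, and $H_0>g^2$. This proves \eqref{eq-induction}.

\medskip\noindent{\bf Step 5.} We identify $\sum_tD_t$. Let $\tau$ be the first $t$ with $x_t\notin\mathcal A_{t-1}$. By Step 4,
\[
 \bE\sum_{t<m}\mu(\mathcal A_t^c)\one_{\tau>t}=\bP(\tau\le m)\to0.
\]
Hence $\sum_{t<m}\mu(\mathcal A_t^c)\to0$ in probability. We split the integral in $D_t$ into accepted fresh vectors, other accepted vectors, and rejected vectors. This gives
\[
 \Big\|D_t-\frac I{N(1-g)}\Big\|\le\frac C{NL}+C\|Z\|+C\mu(\mathcal A_t^c).
\]
Together with \eqref{eq-apriori}, it follows that
\begin{align}\label{eq-barrier}
 \Big\|\rho I+\sum_{t<m}D_t-\psi(\rho)I\Big\|\to0\qquad\text{in probability.}
\end{align}

\medskip\noindent{\bf Step 6.} We invert the recursion on the event of Step 4. Write $R=R_t$, $D=D_t$, $x=x_{t+1}$ and $b=b_t(x)$, and suppose inductively that $R$ is invertible. Since $\|DR\|=O(L^5/N)$, the matrix $R-sRDR$ is invertible for $0\le s\le1$. So $\hat R=R-RDR$ has as many negative eigenvalues as $R$, and
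\[
 \hat R^{-1}=R^{-1}+(I-DR)^{-1}D=R^{-1}+D+O(L^5/N^2).
\]
Put $x'=\hat R^{-1}Rx=(I-DR)^{-1}x$ and $\chi=1+x^*R(x'-x)=1+O(L^{10}/N)$. Since $1/b=1-x^*Rx$, we have $1+b(Rx)^*\hat R^{-1}Rx=b\chi$. The rank-one update formulas now give
\begin{align}\label{eq-update}
 \det R_{t+1}=b\chi\det\hat R,\qquad R_{t+1}^{-1}=\hat R^{-1}-\chi^{-1}x'x'^*.
\end{align}
Let $\hat Y$ be the matrix whose columns are the $m$ vectors $\chi^{-1/2}x'$. Then $\|\hat Y-Y\|=O(L^{10}/\sqrt N)$. By \eqref{eq-barrier} and \eqref{eq-update},
\[
 \big\|R_m^{-1}-(\psi(\rho)I-\hat Y\hat Y^*)\big\|\to0\qquad\text{in probability.}
\]

The matrix $R_{t+1}-\hat R$ has rank one and the sign of $b$, which is the sign of $1-g$. By the determinant identity, the number of negative eigenvalues does not change if $g<1$, and it increases by one at every step if $g>1$. We compare the singular values of $\hat Y$ and $Y$ in three cases, with errors $o(1)$ in probability.
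\begin{itemize}
\item If $\rho>1$, then $0<g<1$ and $R_m$ is positive definite. Hence $\lambda_{\max}\le\psi(\rho)+o(1)$.
\item If $\rho<0$, then $g<0$ and $R_m$ is negative definite. Hence $\lambda_{\min}\ge\psi(\rho)-o(1)$.
\item If $0<\rho<1$, then $c<1$, $g>1$, and $R_m$ has $m$ negative eigenvalues. Again $\lambda_{\min}\ge\psi(\rho)-o(1)$.
\end{itemize}
It remains to let $\rho$ decrease to $\rho^+\vee(1+\sqrt c)$, or increase to $\rho^-\wedge(1-\sqrt c)$.
\end{proof}

We now combine the three propositions.

\begin{proof}[Proof of Theorem \ref{Thm}]
Part (i) is contained in Lemma \ref{Lem-bulk}.

For (ii), it suffices to consider a subsequence along which $\log k/\log n\to\theta\in[0,\infty]$ and every $T_j$ has a limit $T_j^*\in[0,\infty]$. The hypothesis gives $a\theta+(a-1)_+>0$. So for some fixed $j_0$, the number $T_{j_0}$ is at least a positive power of $n$. Since $T_j$ increases with $j$, the terms with $j_0\le j\le n$ in $\rho_n^+$ tend to $1$ uniformly. Hence $\rho_n^\pm\to\rho^\pm$, in the notation of Proposition \ref{Prop-cluster}. Propositions \ref{Prop-cluster} and \ref{Prop-edge} give the upper bound on $\lambda_{\max}$ and the lower bound on $\lambda_{\min}$. The opposite bounds follow from \eqref{eq-trivial}, which needs only Lemma \ref{Lem-bulk}, and from Proposition \ref{Prop-lower} applied to each $r\ge2$ with $T_r^*<\infty$.

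In (iii), \eqref{eq-kappa} shows that $T_r\to0$ for every fixed $r$. By Proposition \ref{Prop-lower}, $\lambda_{\max}\ge\psi(r)-1$ w.h.p.\ for every $r>1+\sqrt c$. If $c\le1$, the same proposition gives $\lambda_{\min}\to\psi(0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro}]
Put $T=\log((r_c-1)/\sqrt c)>0$, so that $T_{r_c}=Tk/k_n^*$ and $1+(r_c-1)e^{-T}=1+\sqrt c$.

Suppose that $\liminf k/k_n^*\ge1$. Then Theorem \ref{Thm}(ii) applies, since $k_n^*$ exceeds a positive power of $n$ when $a\le1$. In $\rho_n^+$, the terms with $r<r_c$ are at most $r\le1+\sqrt c$, and the term with $r=r_c$ is at most $1+\sqrt c+o(1)$. The remaining terms tend to $1$ uniformly, because $T_{r_c+1}/T_{r_c}$ is a positive power of $n$. Hence $\lambda_{\max}\to(1+\sqrt c)^2$. If $c<1$, then $r_c=2$ and $\liminf\rho_n^-\ge1-\sqrt c$, so $\lambda_{\min}\to(1-\sqrt c)^2$.

Otherwise $T_{r_c}$ converges to a limit smaller than $T$ along a subsequence. Along it, Proposition \ref{Prop-lower} and the strict monotonicity of $\psi$ show that w.h.p.\ $\lambda_{\max}$ exceeds $(1+\sqrt c)^2$ by a fixed positive amount. If $c<1$, they show in the same way that $\lambda_{\min}$ lies below $(1-\sqrt c)^2$ by a fixed positive amount.
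\end{proof}

\begin{thebibliography}{99}

\bibitem{AHH2012} A. Ambainis, A. W. Harrow and M. B. Hastings, Random tensor theory: extending random matrix theory to mixtures of random product states, \emph{Comm. Math. Phys.} 310 (2012).

\bibitem{BS2010} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BSS2012} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

\bibitem{BGN2011} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} 227 (2011).

\bibitem{CT2018} D. Chafa\"{\i} and K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, \emph{Probab. Theory Related Fields} 170 (2018).

\bibitem{CYY2022} B. Collins, J. Yao and W. Yuan, On spectral distribution of sample covariance matrices from large dimensional and large $k$-fold tensor products, \emph{Electron. J. Probab.} 27 (2022), no. 102.

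\bibitem{DR1998} D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, \emph{Random Structures Algorithms} 13 (1998).

\bibitem{HY2022} J. Heiny and J. Yao, Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations, \emph{Ann. Statist.} 50 (2022).

\bibitem{Jiang2004} T. Jiang, The limiting distributions of eigenvalues of sample correlation matrices, \emph{Sankhy\=a} 66 (2004).

\bibitem{LLLXZ2026} Y. Li, Z. Lin, Y. Liu, J. Xie and H. Zhao, Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices, arXiv:2610.06731.

\bibitem{LPZZ2026} Z. Lin, G. Pan, H. Zhao and W. Zhou, Phase transition for the smallest eigenvalue of high-dimensional sample correlation matrices, arXiv:2609.15731.

\bibitem{Lytova2018} A. Lytova, Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices, \emph{J. Theoret. Probab.} 31 (2018).

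\bibitem{vSW2019} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, \emph{Electron. Commun. Probab.} 24 (2019).

\bibitem{SV2013} N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, \emph{Ann. Probab.} 41 (2013).

\bibitem{Tropp2012} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

\bibitem{Yuan2024} W. Yuan, On spectrum of sample covariance matrices from large tensor vectors, arXiv:2306.05834.

\bibitem{Yuan2026} W. Yuan, On spectrum of sample correlation matrices from large fold tensor vectors, arXiv:2604.06823.

\bibitem{Yuan2026b} W. Yuan, Limiting moments of sample covariance matrices from large fold tensor vectors, arXiv:2610.33687.

\end{thebibliography}

\end{document}
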